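# Predictive inference at the last observed state of a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive probability of a set is commonly estimated by a relative frequency of transitions out of the last observed state. Confidence intervals treat this state as given, although it is selected by the same path that supplies the counts. We ask how far this selection can distort the estimator. We prove that Hoeffding's inequality holds at the last observed state, up to a polylogarithmic factor, for every homogeneous Markov chain on a countable state space and every initial distribution. The penalty of order $\log n$ incurred by a union bound over the observed states is thereby replaced by $O(\log\log n)$. For a prediction horizon $h$, the penalty is at most $2\log h+O(\log\log n)$, and we show that the order $\log h$ cannot be improved. The proofs rest on a determinant inequality for Green functions, which limits the number of states that can influence the timing of their own returns.

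## 1. Introduction

Prediction intervals for discrete-valued time series generally cannot attain a prescribed level. Faymonville et al. (2025) therefore propose to fix a set $S$ and to give a confidence interval for $P_{S,x}=P(X_{n+1}\in S\mid X_n=x)$. Their non-parametric estimator $\widehat P_{S,x}$ is the fraction of the $N$ earlier visits to $x$ that were followed by a value in $S$. Building on Derman (1956), they justify their intervals asymptotically, for a fixed geometrically ergodic chain and a fixed $x$.

The interval that a forecaster reports, however, is the one for $x=X_n$. When the chain has many states, some of them have atypical counts by chance. Can a Markov chain arrange to be in one of those states at time $n$? The following example shows what is at stake.

**Example 1.1.**

(i) Start a Markov chain at $0$. From $i\le n-2$, it moves to $i+1$ with probability $1-n^{-1/2}$. Otherwise it passes through $n-i-1$ new states, all in $S$, and returns to $i$. The state $n-1$ is absorbing. With probability tending to one, $N=1$, $\widehat P_{S,X_n}=1$ and $P_{S,X_n}=n^{-1/2}$. Even the exact binomial interval of level $1-\delta$, which here is $[\delta/2,1]$, has coverage tending to zero.

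(ii) For $i=1,\dots,k2^k$ in turn, let a process display the state $i$ exactly $k$ times, each visit being followed by an independent fair sign. Let $X_n$, $n=k^22^{k+1}$, be the first state whose signs were all positive, if there is one, and let $S=\{+\}$. With probability at least $1-e^{-k}$, we have $N(\widehat P_{S,X_n}-1/2)^2=k/4$, which is of order $\log n$. This process is not Markov, but every transition out of a state $i$ has the correct conditional law.

For a fixed state, the inequality of Garivier and Leonardi (2011) gives
$$P\big(\sqrt N\,|\widehat P_{S,x}-P_{S,x}|\ge u\big)\le 2e\lceil 2u^2\log n\rceil e^{-2u^2}.\tag{1.1}$$
Data-dependent states are usually handled by a union bound, either over all states (Wolfer and Kontorovich, 2021; Alquier and Doukhan, 2026) or over the observed ones (Morvai and Weiss, 2005; Oliveira, 2015). With $d$ states, this multiplies (1.1) by $\min(d,n)$. Information-theoretic bounds on selection bias (Russo and Zou, 2016) likewise allow a penalty as large as the entropy of $X_n$. By Example 1.1(ii), no argument that uses only the martingale property of the counts can avoid a penalty of order $\log n$.

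Results that need no mixing condition have a different aim. Falahatgar et al. (2016) and Han et al. (2023) study the logarithmic prediction risk at $X_n$ for stationary finite chains, and Bensimon et al. (2026) estimate the whole transition matrix. These bounds grow with the number of states.

We show that a homogeneous Markov chain cannot imitate Example 1.1(ii). An inequality of the form (1.1), with higher powers of $u$ and $\log n$, holds at $x=X_n$ for all chains and all initial distributions. To our knowledge, this is the first bound of this generality that improves on the union bound.

Section 2 states this result and the resulting confidence interval. Section 3 presents the two inequalities behind it. Section 4 treats extensions, including upper and lower bounds for larger horizons, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. Prediction from the Last Observed State

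### 2.1. Predictive Probabilities and Their Estimators

We observe $X_0,\dots,X_n$, where $n\ge3$ is not random.

**Assumption 1** (Markov process). *$(X_t,t\ge0)$ is a homogeneous first-order Markov chain on a countable set $\mathcal X$, with transition matrix $\mathbf P=(p(x,y))$ and an arbitrary initial distribution.*

No stationarity, irreducibility, recurrence or mixing is required. The set of interest may depend on the current state, so we fix sets $S_x\subseteq\mathcal X$ and put
$$P_{S,x}=\sum_{y\in S_x}p(x,y),\qquad N=\sum_{t=0}^{n-1}\mathbf 1_{\{X_t=X_n\}},\qquad \widehat P_{S,X_n}=\frac1N\sum_{t=0}^{n-1}\mathbf 1_{\{X_t=X_n,\ X_{t+1}\in S_{X_n}\}}.$$
The standardized error is $Z_n=\sqrt N\,|\widehat P_{S,X_n}-P_{S,X_n}|$, with $Z_n=0$ if $N=0$. Throughout, $C$ and $c$ denote positive absolute constants, whose values may change.

### 2.2. Finite-Sample Confidence Intervals

**Theorem 2.1** (Hoeffding inequality at the last observed state). *Under Assumption 1, for all $n\ge3$ and $u\ge1$,*
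$$P(Z_n\ge u)\le C\,u^{42}(\log n)^{10}\,e^{-2u^2}.$$

Inverting this bound gives the following interval.

**Proposition 2.2** (Confidence interval for $P_{S,X_n}$). *There is an absolute constant $C_0$ such that, under Assumption 1 and for every $\delta\in(0,1)$, the interval*
$$\big[\widehat P_{S,X_n}-\Delta_n,\ \widehat P_{S,X_n}+\Delta_n\big],\qquad \Delta_n^2=\frac{\log(1/\delta)+C_0\log\log(3n/\delta)}{2N},\tag{2.1}$$
*contains $P_{S,X_n}$ with probability at least $1-\delta$. For $N=0$, the interval is $[0,1]$.*

**Remark 2.3.**

(i) The constant $2$ in the exponent is optimal, already for independent fair coin tosses. If $\log(1/\delta)/\log\log n\to\infty$, then (2.1) is asymptotically as short as Hoeffding's interval for $N$ independent observations.

(ii) The coverage is an average over $X_n$. It is not claimed conditionally on $X_n$, nor when $n$ is a stopping time.

(iii) The constants and exponents have not been optimized. The improvement is one of order, and at customary sample sizes the union bound is numerically smaller.

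## 3. The Influence of a State on Its Own Returns

In this section, $\mathcal X$ is finite and $X_0=s$. Let
$$r=e^{-1/n},\qquad z=re^{i\theta},\qquad G(z)=(I-z\mathbf P)^{-1},\qquad f(x,y)=\mathbf 1_{\{y\in S_x\}}-P_{S,x},$$
and note that $\sum_{t\ge0}r^t\le n+1$. Write $T_x^+$ for the first return time to $x$, with $z^\infty=0$. Define
$$\phi_x(z)=E_xz^{T_x^+},\quad b_x(z)=E_x\big[f(x,X_1)z^{T_x^+}\big],\quad g_x=G_{xx}=\frac1{1-\phi_x},\quad B_x=b_xg_x.$$
The $t$-th coefficient of $B_x$ is the covariance between the outcome of a transition out of $x$ and the event of being at $x$ again $t$ steps later. We measure the influence of $x$ at frequency $\theta$ by
$$\Xi_x(\theta)=\frac{|B_x(z)-B_x(r)|}{\sqrt{|g_x(z)|}}.$$

Under $P_x$, the variable $f=f(x,X_1)$ has mean zero, variance at most $1/4$ and modulus at most one. Hence $b_x=-E_x[f(1-z^{T_x^+})]$. Since $|1-\zeta|^2\le2\operatorname{Re}(1-\zeta)$ for $|\zeta|\le1$, it follows that
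$$|b_x|^2\le\tfrac12|1-\phi_x|,\qquad |B_x(r)|\le1,\qquad |g_x|\ge\tfrac12,\qquad \Xi_x\le3.\tag{3.1}$$
Let $G_A$ denote the principal submatrix of $G$ indexed by $A$.

**Theorem 3.1** (Determinant inequality). *For every $A\subseteq\mathcal X$ and every $\theta$,*
$$\sum_{x\in A}\Xi_x(\theta)^2\le24\log\frac{\det G_A(r)}{|\det G_A(z)|}.$$

Informally, a chain that returns to a state has forgotten how long it was away. Loops therefore blur the times at which later states are reached, and the right-hand side measures this blurring. Many influential states force much blurring, which in turn makes $G_{sx}(z)$ small. The next result makes this precise.

**Theorem 3.2** (Total influence). *For every finite chain and every starting state $s$,*
$$\frac1{2\pi}\int_0^{2\pi}\sum_{x\in\mathcal X}|G_{sx}(z)|\,\Xi_x(\theta)^{19}\,d\theta\le C(\log n)^6.$$

## 4. Extensions

### 4.1. Prediction Bounds and Higher Order Processes

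For counts, Proposition 2.2 yields a prediction bound. Fix $\beta\in(0,1)$. Let $U_n$ be the smallest $y$ at which the empirical distribution function of the $N$ successors of $X_n$ exceeds $1-\beta+\Delta_n$, with $U_n=\infty$ if there is none. Take $S_x=\{y:\sum_{j\le y}p(x,j)<1-\beta\}$. Then $U_n\in S_{X_n}$ forces (2.1) to miss its target. Hence, with probability at least $1-\delta$,
$$P(X_{n+1}\le U_n\mid X_0,\dots,X_n)\ge1-\beta.$$

A Markov process of order $m$ satisfies Assumption 1 after $m$ consecutive values are stacked. Our results thus hold for the last observed context, with constants that do not depend on $m$.

### 4.2. Larger Prediction Horizons

Let $P^{(h)}_{S,x}=P_x(X_h\in S_x)$. We estimate this probability from non-overlapping windows. Let $t_1(x)$ be the time of the first visit to $x$, and let
$$t_{i+1}(x)=\min\{t\ge t_i(x)+h:X_t=x\}.$$
The $i$-th *window* of $x$ is $[t_i(x),t_i(x)+h]$, and its *outcome* is the indicator of $X_{t_i(x)+h}\in S_x$. Now let $N$ count the windows of $X_n$ completed by time $n$, let $\widehat P^{(h)}_{S,X_n}$ be their mean outcome, and put $Z_n^{(h)}=\sqrt N|\widehat P^{(h)}_{S,X_n}-P^{(h)}_{S,X_n}|$. For $h=1$, this is $Z_n$.

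**Theorem 4.1** (Upper bound for horizon $h$). *Under Assumption 1, for all $h\ge1$, $n\ge3$ and $u\ge1$,*
$$P(Z_n^{(h)}\ge u)\le C\,h^2u^{46}(\log n)^{11}e^{-2u^2}.$$
*Proposition 2.2 holds for $P^{(h)}_{S,X_n}$ if $2\log h$ is added to the numerator in (2.1).*

Over a long horizon, many states can share the same random outcome. This lets a Markov chain select among them.

**Theorem 4.2** (Lower bound for horizon $h$). *Let $k\ge1$, $h\ge k16^k$ and $n\ge(2k+1)h$. There are a finite chain and a set $S$ such that, with probability at least $1-2^{-k}$,*
$$N=k,\qquad \widehat P^{(h)}_{S,X_n}=1,\qquad P^{(h)}_{S,X_n}\le1/2.$$

Consequently, for fixed $\delta$, large $n$ and $\log n\le h\le n/\log n$, the largest $(1-\delta)$-quantile of $Z_n^{(h)}$ over all chains has exact order $\sqrt{\log h}$.

## 5. Conclusions

Selecting the last observed state adds at most $O(\log h+\log\log n)$ to the squared critical value of the non-parametric estimator, whatever the chain and its starting point. The dependence on $h$ has the right order. For $h=1$, Example 1.1(i) shows that some correction to binomial inference is needed, but we have no lower bound that grows with $n$. Whether the logarithmic factor in Theorem 2.1 can be removed remains open.

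## Appendix A. Auxiliary Results and Proofs

We use two published results.

- *Hoeffding (1963).* A centered variable $Y$ with range of length one satisfies $Ee^{\lambda Y}\le e^{\lambda^2/8}$. A sum of $l$ independent such variables is at least $u\sqrt l$ with probability at most $e^{-2u^2}$.
- *The matrix-tree theorem* (Chaiken, 1982). Given weights $q(x,y)$ for $x\in A$ and $y\in A\cup\{\partial\}$, the $A\times A$ matrix with entries $\mathbf 1_{\{x=y\}}\sum_{y'}q(x,y')-q(x,y)$ has determinant $\sum_\chi\prod_xq(x,\chi(x))$. The sum is over maps $\chi:A\to A\cup\{\partial\}$ without cycles, where fixed points count as cycles.

The independent arrows in the next proof are as in Wilson (1996). Controlling point probabilities through the measure of sets of frequencies is in the spirit of Halász (1977). The geometric slicing of $N$ follows Garivier and Leonardi (2011).

**Proof of Theorem 3.1:** We bound a perturbed determinant from above and from below. Let $T=\min\{t\ge1:X_t\in A\}$ and define the $A\times A$ matrices
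$$Q_{xy}(z)=E_x[z^T;X_T=y],\qquad F_{xy}(z)=E_x[fz^T;X_T=y].$$
Then $G_A=(I-Q)^{-1}$ and $B_x=(FG_A)_{xx}$. An omitted argument is $z$.

*Step 1: Resolvent bounds.* The positive row vector $\pi=\mathbf 1^\top G_A(r)$ satisfies $\pi Q(r)\le\pi$. We work in $\ell^2(\pi)$, with orthonormal coordinate vectors $e_x$. For $v\in\mathbb C^A$,
$$|Fv(x)|^2\le\tfrac14E_x|v(x)-z^Tv(X_T)|^2\le\tfrac14\big(|v(x)|^2-2\operatorname{Re}\overline{v(x)}Qv(x)+Q(r)|v|^2(x)\big).$$
Summing against $\pi$ gives $2\|Fv\|^2\le\operatorname{Re}\langle(I-Q)v,v\rangle$. For a nonnegative diagonal matrix $\Gamma$, put $H=(I+\Gamma-Q)^{-1}$. Taking $v=He_x$ yields
$$2\|FHe_x\|^2+\|\Gamma^{1/2}He_x\|^2\le\operatorname{Re}H_{xx}.\tag{A.1}$$

Decomposing paths at their returns to $x$ gives $1/H_{xx}=1+\Gamma_{xx}-E_x[z^{T_x^+}\Pi]$. Here $\Pi\in[0,1]$ is the product of the factors $(1+\Gamma_{yy})^{-1}$ over the intermediate visits to states $y\in A$. Thus
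$$|1/H_{xx}-1/g_x|\le\Gamma_{xx}+E_x[r^{T_x^+}(1-\Pi)]\le\operatorname{Re}(1/H_{xx}),$$
and therefore, for every such $\Gamma$,
$$|H_{xx}|\le2|g_x|.\tag{A.2}$$

*Step 2: Upper bound.* Let $a=\operatorname{diag}(a_x)$ with complex $|a_x|\le1/2$, and put
$$\Gamma=|a|^2,\qquad V=\sum_{x\in A}|a_x|^2|g_x|,\qquad \mathcal D=\det(I+\Gamma-Q-aF)=\det(H^{-1})\det(I-FHa).$$
Add the entries of $\Gamma$ to $I-Q$ one at a time. By (A.2), each multiplies the modulus of the determinant by at most $1+2|a_x|^2|g_x|$. Hence $|\det H^{-1}|\le e^{2V}/|\det G_A|$.

By (A.1), used also with $\Gamma=0$, and by (A.2), the Hilbert–Schmidt norms satisfy
$$\|FG_A|a|\|_{HS}^2\le V/2,\qquad \|FHa\|_{HS}^2\le V,\qquad \||a|Ha\|_{HS}^2\le2V.$$
Since $G_A-H=G_A|a|^2H$, we get $|\operatorname{tr}(FHa)-\sum_xa_xB_x(z)|\le V$.

For any matrix $K$, applying $\log y\le y-1$ to the eigenvalues of $(I-K)^*(I-K)$ gives Carleman's inequality, $\log|\det(I-K)|\le-\operatorname{Re}\operatorname{tr}K+\|K\|_{HS}^2/2$. Altogether,
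$$\log|\mathcal D|\le-\log|\det G_A(z)|-\operatorname{Re}\sum_xa_xB_x(z)+4V.\tag{A.3}$$

*Step 3: Lower bound.* Let $\omega_x=|1+a_xf(x,X_1)|$, so that $E_x\omega_x\le(E_x\omega_x^2)^{1/2}\le1+|a_x|^2$. The matrix $\widetilde Q_{xy}=E_x[\omega_xr^T;X_T=y]$ dominates $Q+aF$ entrywise in modulus, and $(I+\Gamma)^{-1}\widetilde Q$ has row sums at most $r$. The expansion $\log\det(I-K)=-\sum_j\operatorname{tr}(K^j)/j$ therefore gives Ostrowski's comparison $|\mathcal D|\ge\det(I+\Gamma-\widetilde Q)$.

From each $x\in A$, run an independent copy of the chain until time $T$, and let $f_x$ be its value of $f(x,X_1)$. Draw an arrow from $x$ to $X_T$ with probability $r^T$, and to $\partial$ otherwise. Let $\mathcal E$ be the event that the arrows form no cycle. The matrix-tree theorem gives
$$P(\mathcal E)=\frac1{\det G_A(r)},\qquad \det(I+\Gamma-\widetilde Q)\ge E\Big[\prod_x\omega_x;\mathcal E\Big].$$
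The inequality holds because row $x$ of $I+\Gamma-\widetilde Q$ has sum at least $E_x[\omega_x(1-r^T)]$.

Reweighting the copy started at $x$ by the density $1+f_x$ adds row $x$ of $F(r)$ to that of $Q(r)$. Hence $E[1+f_x;\mathcal E]=P(\mathcal E)(1-B_x(r))$, that is, $E[f_x\mid\mathcal E]=-B_x(r)$.

Now apply Jensen's inequality conditionally on $\mathcal E$. Using $\log|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$ for $|\zeta|\le1/2$ and $\sum_x|a_x|^2\le2V$, we obtain
$$\log|\mathcal D|\ge-\log\det G_A(r)-\operatorname{Re}\sum_xa_xB_x(r)-2V.\tag{A.4}$$

By (A.3) and (A.4),
$$\operatorname{Re}\sum_xa_x\big(B_x(z)-B_x(r)\big)-6V\le\log\frac{\det G_A(r)}{|\det G_A(z)|}.$$
Choose $a_x=\overline{(B_x(z)-B_x(r))}/(12|g_x|)$, which is admissible by (3.1). The left-hand side becomes $\sum_x\Xi_x^2/24$. $\square$

For the next three lemmas, fix $\varepsilon\in[1/n,1]$ and put $\eta=\varepsilon^2/200$ and $A_\varepsilon=\{x:\Xi_x(\theta)\ge\varepsilon\}$. Call a time interval $[t,t']$ a *twisted loop* if
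$$X_t=X_{t'}\quad\text{and}\quad|1-e^{i\theta(t'-t)}|\ge\eta.$$
Let $J_t=J_t(\theta)$ be the largest number of twisted loops in $[0,t]$ with disjoint interiors. The first lemma expresses $|G_{sx}(z)|$ through nonnegative path weights, which put little mass on paths with many twisted loops.

**Lemma A.1.** *For each $\theta$, there is a function $w:\mathcal X\to[0,1]$ such that $W_t=\prod_{l=0}^tw(X_l)$ satisfies, for all $x$ and $j\ge1$,*
$$|G_{sx}(z)|=\sum_tr^tE_s[W_t;X_t=x],\qquad \sum_tr^tE_s[W_t;J_t\ge j]\le(n+1)(1+\eta^2/8)^{-j/2}.$$

**Proof:** The row vector $\nu=G_{s\cdot}(z)$ solves $\nu=\mathbf 1_{\{s\}}+z\nu\mathbf P$. Put $\mu=|\nu|$ and $\bar\mu=\mathbf 1_{\{s\}}+r\mu\mathbf P\ge\mu$. Let $w=\mu/\bar\mu$, with $0/0=0$. Iterating $\mu=w\cdot(\mathbf 1_{\{s\}}+r\mu\mathbf P)$ proves the identity.

Let $Y$ be the chain on $\{\mu>0\}$ with transition probabilities $R(y,x)=r\mu(x)p(x,y)/\bar\mu(y)$. It dies only at $s$, with the missing probability $1/\bar\mu(s)$. For a path $s=x_0,\dots,x_t$ in $\{\mu>0\}$, cancellation gives
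$$r^t\prod_{l=1}^tp(x_{l-1},x_l)\prod_{l=0}^tw(x_l)=\mu(x_t)\,P_{x_t}\big(Y\text{ follows }x_t,\dots,x_0\text{ and then dies}\big).\tag{A.5}$$

While $Y$ is alive, put $U_l=e^{i\theta l}\nu(Y_l)/\mu(Y_l)$ and $\xi_l=\operatorname{Re}(\overline U_0U_l)$. Dividing the equation for $\nu(y)$ by $\bar\mu(y)$ gives
$$w(y)\frac{\nu(y)}{\mu(y)}=\frac{\mathbf 1_{\{y=s\}}}{\bar\mu(y)}+\sum_xR(y,x)\,e^{i\theta}\frac{\nu(x)}{\mu(x)}.$$
The right-hand side is a convex combination of numbers of modulus one. Dropping the nonnegative contribution of death, we get
$$E\big[(2-\xi_{l+1})\mathbf 1_{\{\text{alive at }l+1\}}\mid Y_0,\dots,Y_l\big]\le2-w(Y_l)\xi_l.$$
For $w\in[0,1]$ and $\xi\le1$, we have $w(2-w\xi)\le2-\xi$. Hence $(2-\xi_l)\prod_{m<l}w(Y_m)$, set to zero after death, is a nonnegative supermartingale starting at one.

Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $l>\tau_j$ with $|U_l-U_{\tau_j}|\ge\eta/2$, or $\infty$ if $Y$ dies before. Since $2-\xi_l=1+|U_l-U_0|^2/2$, optional stopping at $\tau_1$ and the strong Markov property give
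$$E_y\Big[\prod_{l<\tau_j}w(Y_l);\ \tau_j<\infty\Big]\le(1+\eta^2/8)^{-j}.$$
A reversed twisted loop $[l,l']$ has $|U_{l'}-U_l|\ge\eta$, so $(l,l']$ contains one of these stopping times. By (A.5) and $\sum_y\mu(y)\le n+1$,
$$\sum_tr^tE_s[W_t^2;J_t\ge j]\le(n+1)(1+\eta^2/8)^{-j}.$$
The Cauchy–Schwarz inequality completes the proof. $\square$

The second lemma says that a path with few twisted loops meets few influential states.

**Lemma A.2.** *Let $R_j$ be the number of distinct states of $A_\varepsilon$ visited at times $t$ with $J_t<j$. For $K=C\varepsilon^{-6}(\log n)^2$ and every $\theta$,*
$$P_s(R_j>12Kj)\le e^{-j/2}.$$

**Proof:** Let $\tau\le\infty$ be the first time at which a twisted loop is completed. List the states of $A_\varepsilon$ as $x_1,x_2,\dots$ in the order of their first visits, at times $T_1<T_2<\cdots$. Let $m=\#\{i:T_i<\tau\}$. We first show that $Em\le K$ for every starting state.

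Let $g^{(i)}$ be the Green function at $x_i$ of the chain killed on hitting $\{x_1,\dots,x_{i-1}\}$, and put
$$\psi_i=\log\big(g^{(i)}(r)/|g^{(i)}(z)|\big)\in[0,\log(2n+2)].$$
The $g^{(i)}$ are successive Schur complements, so $\det G_{\{x_1,\dots,x_m\}}=\prod_{i\le m}g^{(i)}$. Theorem 3.1 gives $\sum_{i\le m}\psi_i\ge m\varepsilon^2/24$. Call $i\le m$ *heavy* if $\psi_i\ge\varepsilon^2/48$. This is determined at time $T_i$, and
$$m\le48\varepsilon^{-2}\log(2n+2)\cdot\#\{\text{heavy }i\}.\tag{A.6}$$

For a heavy $i$, consider the chain started at $x_i$. Let $\sigma$ be the first time $t$ at which it is at $x_i$, has avoided $x_1,\dots,x_{i-1}$, and satisfies $|1-e^{i\theta t}|\ge\eta$. Splitting the visits to $x_i$ at time $\sigma$ gives
$$|g^{(i)}(r)-g^{(i)}(z)|\le(\eta+2Er^\sigma)\,g^{(i)}(r).$$
Since $1-e^{-\psi_i}\ge2\eta$, we get $Er^\sigma\ge\eta/2$. Hence $P(\sigma\le L)\ge\eta/4$ for $L=n\log(4/\eta)$.

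Let $\sigma_i$ be this waiting time counted from $T_i$, and $\sigma_i'$ the same waiting time counted afresh from $T_i+\sigma_i$. Call a heavy $i$ *doubled* if $\sigma_i\le\sigma_i'\le L$. Given the past at $T_i$, this has probability at least $\eta^2/32$, by the strong Markov property and symmetry.

Suppose that $i<l$ are both doubled. As $[T_i,T_i+\sigma_i]$ is twisted, we have $T_i<T_l<\tau\le T_i+\sigma_i$. The chain is at $x_i$ at time $T_i+\sigma_i$, but avoids $x_i$ throughout $[T_l,T_l+\sigma_l+\sigma_l']$. Therefore
$$\sigma_i>\sigma_l+\sigma_l'\ge2\sigma_l.$$
So at most $1+\log_2L\le C\log n$ indices are doubled. The expected number of heavy indices is thus at most $C\eta^{-2}\log n$, and (A.6) gives $Em\le K$. We may take $K\ge1$.

Now cut the path into consecutive rounds. A round ends as soon as it contains a twisted loop or $\lceil2K\rceil\le3K$ distinct states of $A_\varepsilon$. By Markov's inequality, given the past, a round ends without a twisted loop with probability at most $1/2$. If $R_j>12Kj$, then the first $4j$ rounds all end, and more than $3j$ of them contain no twisted loop. This has probability at most $P(\operatorname{Bin}(4j,1/2)>3j)\le e^{-j/2}$. $\square$

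**Lemma A.3.** *Fix a path and let $L_j(\theta)=\max_x\#\{t\le n^2:X_t=x,\ J_t(\theta)<j\}$. Then*
$$\frac1{2\pi}\int_0^{2\pi}L_j(\theta)\,d\theta\le Cj^2\log n.$$

**Proof:** Let $m\ge j$. Consider the first state to be visited $m$ times, if there is one. Its first $m$ visiting times $t_1<\dots<t_m$ do not depend on $\theta$. Form $j$ disjoint blocks of $d=\lfloor m/j\rfloor$ consecutive visits.

If $L_j(\theta)\ge m$, then $J_{t_m}(\theta)<j$. Hence in some block no two visits form a twisted loop, and so $|\sum_{t\in\text{block}}e^{i\theta t}|\ge d/2$. By Parseval's identity, this holds for a given block on a set of normalized measure at most $4/d$. Thus $\{L_j\ge m\}$ has normalized measure at most $8j^2/m$, which is trivially true for $m<j$ as well. Sum over $m\le n^2+1$. $\square$

**Proof of Theorem 3.2:** Take $j=\lceil C\varepsilon^{-4}\log n\rceil$, so that $(1+\eta^2/8)^{-j/2}$ and $e^{-j/2}$ are at most $n^{-2}$. By Lemma A.1,
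$$\sum_{x\in A_\varepsilon}|G_{sx}(z)|\le1+\sum_tr^tP_s(X_t\in A_\varepsilon,\ J_t<j)\le3+12Kj\,E_sL_j(\theta).$$
In the second step, the times $t>n^2$ contribute at most one, and so does the event in Lemma A.2. By Lemma A.3, the average over $\theta$ is at most $CKj^3\log n\le C\varepsilon^{-18}(\log n)^6$.

Finally, (3.1) gives
$$\Xi_x^{19}\le(2/n)^{19}+3^{19}\sum_\varepsilon\varepsilon^{19}\mathbf 1_{\{\Xi_x\ge\varepsilon\}},$$
where $\varepsilon$ runs over the powers of $1/2$ in $[1/n,1]$. Since $\sum_x|G_{sx}(z)|\le n+1$, the assertion follows. $\square$

We also need the crude union bound, in the following form.

**Lemma A.4.** *Retain or discard each window according to the path up to its starting time. Let $N^\circ$ count the retained windows of $X_n$ completed by time $n$, and let $M^\circ$ be the sum of their outcomes, each centered at $P^{(h)}_{S,X_n}$. Then, for $\kappa>0$,*
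$$P\big(N^\circ\ge1,\ |M^\circ|\ge\sqrt{\kappa N^\circ}\big)\le2n^2e^{-2\kappa}.$$

**Proof:** Condition on the path up to a time $t<n$ at which a new state is visited. By the strong Markov property, the successive retained outcomes of this state form an initial segment of an i.i.d. Bernoulli sequence. Apply Hoeffding's inequality to the first $l$ terms of that sequence, and sum over $t<n$ and $l\le n$. $\square$

**Proof of Theorem 2.1:** We may condition on $X_0=s$. We may also take $\mathcal X$ finite. Indeed, redirect transitions that leave a large finite set to one of two absorbing states, according to whether they lead into $S_x$, and add the first of these states to $S_x$. This preserves $P_{S,x}$ and changes the observed path with arbitrarily small probability.

Let $\mathcal T=\{t<n:X_t=X_n\}$, $f_t=f(X_t,X_{t+1})$ and $M=\sum_{t\in\mathcal T}f_t$, so that $Z_n=|M|/\sqrt N$. For real $k\ge1$, consider
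$$\mathcal B_k=\{k\le N\le(1+u^{-2})k,\ M\ge u\sqrt N\}.$$
As $M\le N$, this event is empty unless $u^2\le2k$, which we assume. Put
$$\gamma=\frac1k,\qquad\lambda=4u\sqrt\gamma<6,\qquad a_x=\frac{e^\lambda-1}{1+(e^\lambda-1)P_{S,x}}\le Cu\sqrt\gamma.$$
Then $1+a_xf=e^{\lambda f}/E_xe^{\lambda f}\in[e^{-6},e^6]$.

For $v\in[0,1]$, let $c_x(v)=1-(1-v)a_xB_x(r)$. The number $c_x(0)$ is the average of $1+a_xf$ with weights $1-r^{T_x^+}$. Hence both
$$c_x(v)=(1-v)c_x(0)+v\quad\text{and}\quad c_x(v)+va_xf=(1-v)c_x(0)+v(1+a_xf)$$
lie in $[e^{-6},e^6]$. Define
$$\Lambda(v)=E\bigg[\frac1{c_{X_n}(v)+\gamma}\prod_{t\in\mathcal T}\frac{c_{X_n}(v)+va_{X_n}f_t}{c_{X_n}(v)+\gamma}\bigg].$$
Since $c_x(1)=1$, Hoeffding's lemma gives
$$\Lambda(1)\ge\tfrac12E\exp(\lambda M-N\lambda^2/8-N\gamma)\ge\tfrac12e^{2u^2-4}P(\mathcal B_k).\tag{A.7}$$
We bound $\Lambda(1)$ by extrapolation from small $v$.

*Step 1: Small $v$.* Each factor in the product is at most $\exp(va_{X_n}f_t/c_{X_n}(v)-c\gamma)$. The product is therefore at most
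$$\exp(Cvu\sqrt\gamma|M|-c\gamma N)\le\exp(C_1v^2u^2Z_n^2),$$
with an absolute constant $C_1\ge1$. Lemma A.4 gives $Ee^{Z_n^2}\le1+2n^2$, so $Ee^{Z_n^2/\log n}\le C$ by Jensen's inequality. Hence
$$0\le\Lambda(v)\le C\qquad\text{for }0\le v\le v_0:=(C_1u^2\log n)^{-1/2}.\tag{A.8}$$

*Step 2: The 19th derivative.* Decompose a path ending at $x$ into its first passage to $x$ and the subsequent excursions. The first passage has generating function $G_{sx}(1-\phi_x)$. Each weighted excursion has generating function $(c_x(v)\phi_x+va_xb_x)/(c_x(v)+\gamma)$. Summing the geometric series and applying Cauchy's formula,
$$\Lambda(v)=\frac1{2\pi}\int_0^{2\pi}z^{-n}\sum_x\frac{G_{sx}(1-\phi_x)}{D_x}\,d\theta,\qquad D_x=\gamma+c_x(v)(1-\phi_x)-va_xb_x.$$
This is justified because $D_x=\gamma+E_x[(c_x(v)+va_xf)(1-z^{T_x^+})]$ has real part at least $\gamma$ on the unit disc. In particular, (3.1) gives
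$$e^{-6}|1-\phi_x|\le|D_x|+\gamma+a_x|b_x|\le2|D_x|+Cu\sqrt{|D_x|\,|1-\phi_x|},$$
so $|1-\phi_x|\le Cu^2|D_x|$. Moreover, $D_x$ is affine in $v$, with
$$|\partial_vD_x|=a_x|1-\phi_x|\,|B_x(z)-B_x(r)|=a_x\sqrt{|1-\phi_x|}\,\Xi_x\le Cu^2|D_x|\,\Xi_x.$$
As $|z|^{-n}=e$, differentiation under the integral and Theorem 3.2 yield
$$\sup_{0\le v\le1}|\Lambda^{(19)}(v)|\le Cu^{40}(\log n)^6.\tag{A.9}$$

*Step 3: Extrapolation.* Interpolate $\Lambda$ by a polynomial at the 19 points $lv_0/18$, $l=0,\dots,18$. Lagrange's formula with remainder, (A.8) and (A.9) give
$$\Lambda(1)\le Cv_0^{-18}+Cu^{40}(\log n)^6\le Cu^{40}(\log n)^9.$$
By (A.7), $P(\mathcal B_k)\le Cu^{40}(\log n)^9e^{-2u^2}$. At most $3u^2\log n$ values $k=(1+u^{-2})^l$ cover the range $1\le N\le n$. Sum over them, and repeat the argument with each $S_x$ replaced by its complement. $\square$

**Proof of Theorem 4.1:** We may assume $u\ge2$. First fix $A\subseteq\mathcal X$. A window of a state $x\in A$ is *open* at time $t$ if $t_i(x)<t<t_i(x)+h$. Call $t$ *free* if no such window is open. Let $e(t)$ be the maximum of $t$ and the right endpoints of the open windows.

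Let $Y_t$ consist of the string $(X_t,\dots,X_{e(t)})$ and the pairs $(x,t-t_i(x))$ describing the open windows. Then $Y_t$ determines whether a window of a state in $A$ starts at $t$. If one does, then $e(t+1)=t+h$, and otherwise $e(t+1)=\max(e(t),t+1)$. As each $e(t)$ is a stopping time, $Y$ satisfies Assumption 1.

For $x\in A$, the visits of $Y$ to $(x;\emptyset)$ are exactly the free starting times of the windows of $x$. The next state of $Y$ shows the outcome of the window, which has success probability $P^{(h)}_{S,x}$.

Let $M$ be the sum of the $N$ centered outcomes of $X_n$. Write $M=M'+M^\circ$ and $N=N'+N^\circ$, where primes refer to windows with a free starting time. Let $t^*=t_{N+1}(X_n)\in(n-h,n]$, $\kappa=u^2+\log n$ and
$$\mathcal G=\{X_n\in A,\ t^*\text{ is free},\ N^\circ\le N/(u^2\kappa)\}.$$
By Lemma A.4, outside an event of probability $2e^{-2u^2}$, we have $|M^\circ|\le\sqrt N/u$ on $\mathcal G$. If also $Z_n^{(h)}\ge u$, then $N'\ge1$ and $|M'|\ge(u-1/u)\sqrt{N'}$.

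On $\mathcal G$, the ratio $|M'|/\sqrt{N'}$ is the standardized one-step error of $Y$ at time $t^*$. Apply Theorem 2.1 at each of the at most $h$ possible values of $t^*$, the values below $3$ being trivial. This gives
$$P(Z_n^{(h)}\ge u,\ \mathcal G)\le Chu^{42}(\log n)^{10}e^{-2u^2}.\tag{A.10}$$

Now include each state in $A$ independently with probability $\rho=1/(4hu^2\kappa)$, independently of the chain. Condition on the path and on $X_n\in A$. A time $t_i(X_n)$ fails to be free only if some other state seen in the preceding $h-1$ steps lies in $A$. This has probability at most $h\rho\le1/4$. By Markov's inequality, $N^\circ>4h\rho N$ also has probability at most $1/4$.

Hence $\mathcal G$ has probability at least $\rho/2$ given the path. Averaging (A.10) over $A$ and dividing by $\rho/2$ proves the inequality. The confidence interval is treated next. $\square$

**Proof of Proposition 2.2:** We treat every horizon $h\le n$; for $h>n$, we have $N=0$. Put $\ell=\log\log(3n/\delta)>3/4$ and $2u^2=\log(h^2/\delta)+C_0\ell$. Then $u^2\le(2+C_0)e^\ell$ and $\log n\le e^\ell$. The bound of Theorem 4.1 is at most $C\delta(2+C_0)^{23}e^{(34-C_0)\ell}$, which is at most $\delta$ for a large absolute $C_0$. $\square$

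**Proof of Theorem 4.2:** The chain will encode its sample in the elapsed time, and its final state will test for that sample. Reconstructing a sample in order to overfit it is a familiar device in adaptive data analysis (Hardt and Ullman, 2014).

Give the symbols $\xi\in\{1,\dots,2k\}$ independent uniform delays $d_\xi\in\{1,\dots,16^k\}$. There are at most $8^k$ multisets of $k$ symbols, and two distinct multisets have the same total delay with probability at most $16^{-k}$. We can therefore fix the delays so that, with probability at least $1-2^{-k}$, the multiset of $k$ independent uniform symbols is the only one with its total delay.

For $1\le j\le h$, let $\Sigma_j$ be the support of the multiset of size $k$ with total delay $h+1-j$, if there is exactly one such multiset. Otherwise let $\Sigma_j$ be empty. The chain moves in rounds
$$c_1\to\dots\to c_h\to(\xi,1)\to\dots\to(\xi,h+d_\xi)\to c_1,$$
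where $\xi$ is drawn uniformly on leaving $c_h$. Put $S=\{(\xi,j):j\le h,\ \xi\in\Sigma_j\}$. Exactly $h$ steps after $c_j$, the chain is at $(\xi,j)$. Hence $P^{(h)}_{S,c_j}=|\Sigma_j|/(2k)\le1/2$.

Start with a deterministic path of length $n-(2k+1)h$ into $c_1$. The first $k$ rounds take $2kh+W$ steps, where $1\le W\le h$ is their total delay. Thus $X_n=c_{h+1-W}$ and $N=k$. Whenever $W$ determines the multiset drawn, all $k$ symbols lie in $\Sigma_{h+1-W}$, and so $\widehat P^{(h)}_{S,X_n}=1$. $\square$
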